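# Jointly Private Low-Rank Approximation Without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra rank joint differential privacy costs in low-rank approximation. Each of $m$ users holds one row of an $m\times n$ integer matrix and receives one row of its approximation. We give an efficient algorithm whose Frobenius error is **at most that of the best non-private rank-$k$ approximation**, with output rank $\tilde O(k\sqrt n/\epsilon)$. It needs no incoherence or spectral gap. Over a wide range of approximation factors $\alpha$, we show that the optimal rank is $\tilde\Theta(k\sqrt n/(\epsilon\alpha))$ in Frobenius norm and $\tilde\Theta(kn/(\epsilon\alpha)^2)$ in spectral norm, both capped at $\min\{m,n\}$. The lower bounds hold for all jointly private algorithms, including those that never release a private subspace.

## 1 Introduction

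Low-rank approximation compresses a matrix of user preferences into a few shared directions. Under differential privacy (DP), its guarantees carry an additive error, which dominates when the matrix is close to low rank. For standard DP this is unavoidable: a purely multiplicative guarantee would force the algorithm to publish every rank-$k$ input exactly.

Jain, Thakkar and Thakurta [JTT18] studied matrix completion under *joint* DP, where each user's output may depend freely on her own data. They also applied their Frank-Wolfe method to fully observed matrices. The resulting entry in their Table 2 has an additive error and an output rank that grows with the number of users.

That entry suggests a trade-off peculiar to joint DP. Returning every row to its owner is perfectly private and perfectly accurate, and its only defect is its rank. We therefore ask: *can the whole cost of privacy be paid in rank, with no additive error, and how much rank does that take?*

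### 1.1 Problem definition: Approximation with extra rank

The input is $A\in\mathbb Z^{m\times n}$, with entries of magnitude at most $2^b$ for an integer $b\ge1$. User $i$ holds row $a_i$, written as a column vector. Let $A_k$ be the rank-$k$ truncated SVD of $A$, where $k\le\min\{m,n\}$.

An algorithm is a **$(K,\alpha)$-approximation** in a norm $\|\cdot\|$ if, for every input, its output $B\in\mathbb R^{m\times n}$ satisfies
$$\operatorname{rank}(B)\le K\qquad\text{and}\qquad\|A-B\|\le\alpha\|A-A_k\|$$
with probability at least $2/3$. User $i$ receives row $B_i$. Let $K_F(\alpha)$ and $K_2(\alpha)$ be the least ranks achievable under $(\epsilon,\delta)$-joint DP in Frobenius and spectral norm.

Throughout, $\alpha\ge1$, $0<\epsilon\le1$, $0<\delta\le1/3$, and $L=\lceil\ln(mnb/(\epsilon\delta))\rceil$. The letters $C$ and $c$ denote a sufficiently large integer constant and a sufficiently small positive constant.

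#### 1.1.1 Our contributions

**Informal Theorem 1.1** (Theorems 3.2, 3.3 and 4.1). *Let $\delta\le\epsilon^2/n$ and $C\log n\le b\le\operatorname{polylog}(mn)$. Up to factors polynomial in $L$,*
$$K_F(\alpha)\asymp\min\Big\{m,\ n,\ \frac{k\sqrt n}{\epsilon\alpha}\Big\}\quad\text{for }\alpha=1\text{ and for }1\le\alpha\le\sqrt n\,\min\{\epsilon,k^{-1/2}\},$$
$$K_2(\alpha)\asymp\min\Big\{m,\ n,\ \frac{kn}{\epsilon^2\alpha^2}\Big\}\quad\text{for }1\le\alpha\le c\,k^{-1/4}\sqrt{n/\log n}.$$

For constant $k$ and $\epsilon$ and for $m\ge n$, rank about $\sqrt n$ thus removes all loss in Frobenius norm. A constant factor in spectral norm requires rank $\Omega(n)$.

***Kept rows pay for the noise:*** A few users with high leverage keep their rows, and the others project onto a private subspace. Keeping a row costs one unit of rank and saves that row's residual. We stop at a point where the savings cover all the error caused by privacy.

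***Fingerprinting without a private subspace:*** The row space of $B$ need not be private, since it may contain raw rows. We instead attack the span of the rows that take part in linear dependencies. This span is not private either, but we bound the total influence of the users on it.

***An all-or-nothing law:*** For real rows of norm at most one, the optimal additive squared error stays $\tilde\Theta(k\sqrt n/\epsilon)$ for every output rank between $k$ and $ck\sqrt n/\epsilon$. A further polylogarithmic factor in rank brings it down to $2^{-n}$ (Corollary 4.2).

### 1.2 Comparison to prior work

| Method | Output rank | Squared Frobenius error |
|---|---|---|
| Analyze Gauss [DTTZ14], then local projection | $k$ | $\mathrm{OPT}+\tilde O(k\sqrt n/\epsilon)$ |
| Private Frank-Wolfe [JTT18], rank-one input, constant $\epsilon$ | $\tilde O(m^{2/5}/n^{1/5})$ | $\tilde O(m^{3/5}n^{1/5})$ |
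| Everyone keeps her row | $\min\{m,n\}$ | $0$ |
| Algorithm 1 (this work) | $\tilde O(k\sqrt n/\epsilon)$ | $\mathrm{OPT}+2^{-n}$ |
| Lower bound (this work) | $\le ck\sqrt n/\epsilon$ | $\mathrm{OPT}+\Omega(k\sqrt n/\epsilon)$ |

*Table 1: Joint DP guarantees for real rows of norm at most one. Here and below, $\mathrm{OPT}=\|A-A_k\|_F^2$.*

Standard-DP approximation has additive error [HR12, DTTZ14, Upa18]. Recent PCA algorithms reduce their error on inputs of low coherence [DN25, NEN26, LNEN26]. Private alternating least squares [CJK+21] improves on [JTT18] for incoherent matrices of exactly low rank.

The closest work is on subspace estimation for nearly low-rank data [SS21, Tsf24]. Tsfadia bounds the number of unit-norm points needed for accuracy proportional to a singular-value ratio, assuming $k$ significant directions. His upper and lower bounds differ by powers of $k$. For averaging, about $\sqrt n/\alpha$ points are necessary and sufficient for error $\alpha$ times the diameter [PTU24]. These results concern sample size under standard DP. We know of no earlier non-trivial guarantee without additive error on all inputs, and of no earlier rank lower bound under joint DP.

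*Borrowed techniques.* Gaussian samples with a data-dependent covariance are used as a private release in [BBDS12, AKT+23], and leverage filtering is used for privacy in [BHS23]. Gradually improving a preconditioner appears in [KLM+14, KLSU19]. We also use random-projection estimates of leverage [SS08], reweighting of a few rows [CLM+15], ridge leverage [CMM17], and randomized range finding [HMT11]. Algorithm 2 builds on the noisy power method [HP14], which [NEN26] combines with row filtering. The lower bound builds on fingerprinting [BUV14, DSS+15].

## 2 Background: Notions of privacy

Two inputs are *$i$-neighbors* if they differ only in row $i$. Two random variables are *$(\epsilon,\delta)$-indistinguishable* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

**Definition 2.1** (Standard DP; see [DR14]). An algorithm is $(\epsilon,\delta)$-DP if its outputs on any two neighbors are $(\epsilon,\delta)$-indistinguishable.

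**Definition 2.2** (Joint DP [KPRU14]). An algorithm is $(\epsilon,\delta)$-jointly DP if, for every $i$, its outputs $(B_j)_{j\ne i}$ on any two $i$-neighbors are $(\epsilon,\delta)$-indistinguishable.

If a global component publishes a DP transcript, and each $B_i$ is a function of that transcript and $a_i$, then the algorithm is jointly DP [HHR+14]. Both of our algorithms have this form. Other jointly private algorithms can be stronger for some problems [ABS+24], so our lower bounds use only Definition 2.2.

## 3 Private approximation via leverage tracking

***Algorithmic ideas:*** Give user $i$ a weight $w_i\le1$, and let $H=\lambda I+\sum_iw_ia_ia_i^\top$. Her *leverage* is $\tau_i=w_ia_i^\top H^{-1}a_i$. A sample from $\mathcal N(0,H)$ or $\mathcal N(0,H^{-1})$ costs her about $\tau_i$ in privacy, whatever the dimension.

A few samples from $\mathcal N(0,H^{-1})$ let every user estimate her own leverage. She can then adjust her weight so that the next samples are also cheap. We halve $\lambda$ repeatedly and stop once enough users have high leverage.

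Set
$$U=2^b\sqrt n,\quad \eta=\frac1{4nU},\quad h=CL,\quad T=C(b+L),\quad \ell=C\lceil k+L+n/\alpha^2\rceil,$$
$$N=Th+\ell,\quad\theta=\frac{\epsilon}{C\sqrt{NL}},\quad\lambda_t=2^{1-t}\frac{U^2}\theta,\quad K_0=\lceil40k/\theta\rceil.$$
For large $C$ we have $\lambda_T\le\eta^2/(2000n)$. We assume $n>4k$, since otherwise $B=A$ suffices.

> **Algorithm 1: Leverage tracking**
>
> Start with all weights $w_i^1=1$.
>
> 1. For $t=1,\dots,T$:
>    - *Global.* Let $H_t=\lambda_tI+\sum_iw_i^ta_ia_i^\top$. Publish a matrix $Z_t$ with $h$ independent $\mathcal N(0,H_t^{-1})$ columns.
>    - *Local.* User $i$ is *flagged* if $w_i^t\|Z_t^\top a_i\|^2/h>\theta$. If flagged, she sets $w_i^{t+1}=w_i^t/2$. Otherwise she sets $w_i^{t+1}=\min\{1,2w_i^t\}$.
> 2. *Global.* Let $J_{t,j}=\{i:w_i^t<1\}\cup\{i\le j:i\text{ is flagged in round }t\}$. Run AboveThreshold, with privacy parameter $\epsilon/4$ and threshold $2K_0$, on the counts $|J_{t,j}|$ in lexicographic order of $(t,j)\in[T]\times[m]$. Publish the pair $(t,j)$ at which it fires, or $(T,m)$ if it never fires. Put $J=J_{t,j}$.
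> 3. *Global.* Publish a matrix with $\ell$ independent $\mathcal N(0,H_t)$ columns. Let $P$ project onto its top $4k$ left singular vectors.
> 4. *Local.* Set $B_i=a_i$ if $i\in J$ or $\|(I-P)a_i\|\le\eta$. Otherwise set $B_i=Pa_i$.

The weights and the set $J$ are never published. Each user can compute her own weight and membership.

### 3.1 Privacy and utility analysis

**Theorem 3.1.** *Algorithm 1 is $(\epsilon,\delta)$-jointly DP.*

**Theorem 3.2** (Frobenius norm). *For every input, with probability at least $1-\delta$, Algorithm 1 satisfies $\|A-B\|_F\le\alpha\|A-A_k\|_F$ and*
$$\operatorname{rank}(B)=O\left(\frac{k\sqrt L}{\epsilon}\Big(\frac{\sqrt n}\alpha+\sqrt k+\sqrt{L(b+L)}\Big)\right).$$

The proofs are in Appendices A.2 and A.3.

**Remark 1.** High precision is cheap, because $\sqrt b$ is added to $\sqrt n/\alpha$. Given real rows of norm at most one, round to multiples of $2^{-b}$ with $b=n+O(\log mn)$, and take $\alpha=1$. This gives squared error at most $\mathrm{OPT}+2^{-n}$ at rank $\tilde O(k\sqrt n/\epsilon)$.

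### 3.2 Spectral norm via filtered power iteration

**Theorem 3.3** (Spectral norm). *For every $\alpha\ge1$, there is an $(\epsilon,\delta)$-jointly DP algorithm that, with probability at least $1-\delta$, satisfies $\|A-B\|_2\le\alpha\|A-A_k\|_2$ and*
$$\operatorname{rank}(B)\le\operatorname{poly}(b,L)\left(\frac{kn}{\epsilon^2\alpha^2}+\frac{k^{3/2}}\epsilon\right).$$

Algorithm 1 achieves this when $\alpha^2$ exceeds roughly $\sqrt n/\epsilon$. For smaller $\alpha$, we repeatedly amplify the top directions of the residual. Users who become too influential leave and keep their rows. Each departure test uses its own Gaussian block, so the remaining blocks stay independent of who has left.

Let $p$ be the least positive integer with $4^p\ge5000(p+1)n/k$, and set
$$\nu=\frac4{\alpha^2},\quad\gamma=\frac1{16p^2},\quad\ell'=C\big(kp(p+1)+L\big),\quad R=Cp^2(b+L),\quad\kappa^2=\frac{\epsilon^2}{C\nu p^2RL},$$
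$$s^2=\frac{CRL}{\epsilon^2},\qquad K_1=\frac{4k}\nu+\frac{2\ell'p(p+1)(kp4^p+n)}{\kappa^2}+s\sqrt{CL}.$$
The map $\operatorname{clip}$ projects a vector onto the Euclidean ball of radius $2\kappa$.

> **Algorithm 2: Filtered power iteration**
>
> Start with all users active, $P=0$ and $\Lambda=mU^2$. Run the following phase $R$ times.
>
> 1. Each active user sets $x_i=(I-P)a_i/\sqrt\Lambda$. She leaves if $\|x_i\|^2>\nu$.
> 2. Publish independent standard Gaussian matrices $Z^0,\dots,Z^p\in\mathbb R^{n\times\ell'}$.
> 3. For $t=0,\dots,p-1$: each active user with $\|x_i^\top Z^t\|>\kappa$ leaves. Then, for each $j>t$, draw a fresh standard Gaussian matrix $G$ and publish
> $$Z^j\leftarrow2\sum_{i\text{ active}}x_i\operatorname{clip}(x_i^\top Z^j)+G.$$
> 4. Publish the number of departures in this phase plus $\mathcal N(0,s^2)$. If the result exceeds $2K_1$, reinstate these users and end the loop.
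> 5. Add the columns of $Z^p$ to the range of the projector $P$, and set $\Lambda\leftarrow(1-\gamma/2)\Lambda$.
>
> Output $B_i=a_i$ if user $i$ has left or $\|(I-P)a_i\|\le\eta$. Otherwise output $B_i=Pa_i$.

The analysis is in Appendix A.4. Both algorithms run in polynomial time, given exact linear algebra and exact sampling.

## 4 Lower bounds on the output rank

**Theorem 4.1.** *Let $n\ge2$, $\delta\le\epsilon^2/n$ and $b\ge C\log n$. Then*
$$K_F(\alpha)\ge c\min\Big\{m,\ n,\ \frac{k\sqrt n}{\epsilon\alpha},\ \frac{kn}{\alpha^2\log n}\Big\}.$$
*If $\alpha\le c\sqrt{n/\log n}$, then also*
$$K_2(\alpha)\ge c\min\Big\{m,\ n,\ \frac{kn}{\epsilon^2\alpha^2}\Big\}.$$

The hard input consists of $k$ Gaussian clusters. If the output rank is small, most output rows are linear combinations of the others, and their span passes near many cluster centers. That span must then be correlated with the users' noise. We split this correlation into a part controlled by joint DP and a part controlled by Russo's formula for monotone functions. Appendix A.5 gives the proof, and also proves the following.

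**Corollary 4.2.** *Let $m\ge n\ge2$, $\epsilon\ge\max\{k,\log n\}/\sqrt n$, $\delta\le\epsilon^2/n$ and $k\le K\le ck\sqrt n/\epsilon$. Suppose an $(\epsilon,\delta)$-jointly DP algorithm, on every real input with rows of norm at most one, has rank at most $K$ and squared Frobenius error at most $\mathrm{OPT}+\Delta$ with probability $2/3$. Then $\Delta=\Omega(k\sqrt n/\epsilon)$.*

**Remark 2.** The lower bound of [DTTZ14] concerns a DP subspace of dimension $k$. Corollary 4.2 allows both joint DP and a much larger rank. By Remark 1, its range of ranks is optimal up to logarithmic factors.

## 5 Future directions

Our bounds do not match for approximation factors beyond the ranges in Informal Theorem 1.1. In particular, we do not know whether the $k^{3/2}/\epsilon$ term is necessary. It is also open whether the dependence on the precision $b$ can be removed.

## References

- [ABS+24] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374.
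- [AKT+23] D. Alabi, P. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust, and optimal. STOC 2023.
- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson-Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CJK+21] S. Chien et al. Private alternating least squares: practical private matrix completion with tighter rates. ICML 2021.
- [CLM+15] M. Cohen et al. Uniform sampling for matrix approximation. ITCS 2015.
- [CMM17] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA 2017.
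- [DN25] T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.
- [DR14] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. 2001.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- [HHR+14] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.
- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- [HP14] M. Hardt, E. Price. The noisy power method. NIPS 2014.
- [HR12] M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC 2012.
- [JTT18] P. Jain, O. Thakkar, A. Thakurta. Differentially private matrix completion revisited. ICML 2018.
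- [KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KPRU14] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games. ITCS 2014.
- [LNEN26] D. V. Le, T. D. Nguyen, A. Ene, H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691.
- [NEN26] T. D. Nguyen, A. Ene, H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.
- [PTU24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
- [SS08] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC 2008.
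- [SS21] V. Singhal, T. Steinke. Privately learning subspaces. arXiv:2106.00001.
- [Tsf24] E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
- [Upa18] J. Upadhyay. The price of differential privacy for low-rank factorization. arXiv:1604.01429.

## A Omitted proofs and existing results

Write $\sigma_j(\cdot)$ for the $j$-th singular value. For $\Sigma\succeq0$, write $\operatorname{tail}_j(\Sigma)=\sum_{i>j}\sigma_i(\Sigma)$.

### A.1 Existing results

**(F1)** [DS01] Let $G$ be a $j\times\ell$ standard Gaussian matrix with $j\le\ell$. Each of the bounds $\sigma_j(G)\ge\sqrt\ell-\sqrt j-u$ and $\sigma_1(G)\le\sqrt\ell+\sqrt j+u$ fails with probability at most $e^{-u^2/2}$.

**(F2)** [HMT11, §10] If $S$ is fixed and $G$ is standard Gaussian with $\ell$ columns, then $\|SG\|_2\le\|S\|_F+2\sqrt\ell\|S\|_2$, except with probability $e^{-\ell/2}$.

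**(F3)** A $\chi^2_h$ variable lies in $[h/2,2h]$, except with probability $2e^{-h/16}$.

**(F4)** [DR14] AboveThreshold adds $\operatorname{Lap}(2/\epsilon_0)$ noise to the threshold and $\operatorname{Lap}(4/\epsilon_0)$ noise to each query, and reports the first crossing. It is $(\epsilon_0,0)$-DP for queries of sensitivity one.

**(F5)** [BS16] Consider adaptively composed Gaussian mechanisms whose ratios of sensitivity to noise standard deviation are $r_j$. With $\rho=\sum_jr_j^2/2$, the composition is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

### A.2 Proof of privacy for Algorithm 1

Let $\tau_i^t=w_i^ta_i^\top H_t^{-1}a_i$.

**Lemma A.1.** *With probability at least $1-\delta/20$, for all $i$ and $t\le T$:*

1. *$\tau_i^t\le8\theta$;*
2. *$\tau_i^t\ge\theta/8$ whenever $w_i^t<1$ or $i$ is flagged in round $t$.*

*Proof.* Given the past, the statistic tested by user $i$ is distributed as $\tau_i^t\chi_h^2/h$. By (F3) and a union bound, all these statistics are within a factor two of $\tau_i^t$ with the stated probability. So flagged users have $\tau_i^t\ge\theta/2$, and unflagged users have $\tau_i^t\le2\theta$.

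Initially $\tau_i^1\le U^2/\lambda_1=\theta$, and all weights are one. In every round $H_t/2\preceq H_{t+1}\preceq2H_t$. Hence:

- If $i$ is flagged, then $\theta/8\le\tau_i^t/4\le\tau_i^{t+1}\le\tau_i^t$.
- If $i$ is not flagged, then $\tau_i^{t+1}\le4\tau_i^t\le8\theta$. If also $w_i^{t+1}<1$, then $w_i^t<1$ and her weight has doubled, so $\tau_i^{t+1}\ge\tau_i^t$.

Both claims follow by induction. ∎

*Proof of Theorem 3.1.* Fix a user $j$, and let $\mathcal M_0$ be the transcript when her row is replaced by zero. A transcript prefix determines all weights, and the other users' weights do not otherwise depend on $a_j$. Let $H_t^0=H_t-w_j^ta_ja_j^\top$ and $u_t=w_j^ta_j^\top(H_t^0)^{-1}a_j$.

Define a hybrid $\mathcal M_*$ that runs on the true input, but samples using $H_t^0$ in place of $H_t$ whenever $u_t>16\theta$. We have $u_t=\tau_j^t/(1-\tau_j^t)$. So by Lemma A.1, the hybrid and the true transcript are within total variation distance $\delta/20$.

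Now compare $\mathcal M_*$ with $\mathcal M_0$, in either order. Given a prefix, an invertible linear map makes the two laws of the next Gaussian column differ in one coordinate only. There they are $\mathcal N(0,1)$ and $\mathcal N(0,1/(1+v))$, with $|v|\le16\theta$. The privacy loss is $Y=vg^2/2-\frac12\ln(1+v)$, where $g\sim\mathcal N(0,1)$.

Take $\xi=32L/\epsilon$, so that $|\xi v|\le1/2$. Using $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,
$$\mathbb Ee^{\xi Y}=(1+v)^{-\xi/2}(1-\xi v)^{-1/2}\le e^{\xi^2v^2}.$$
There are $N$ columns in all. Their total loss exceeds $\epsilon/4$ with probability at most
$$\exp\big(256N\xi^2\theta^2-\xi\epsilon/4\big)\le e^{-7L}\le\delta/20.$$
Given the prefix, the counts in Step 2 differ by at most one, so that step adds a loss of at most $\epsilon/4$. Thus $\mathcal M_*$ and $\mathcal M_0$ are $(\epsilon/2,\delta/20)$-indistinguishable.

Two $j$-neighbors have the same $\mathcal M_0$. Passing through it gives the factor $e^\epsilon$ and an additive term of at most $(2+e^{1/2}+e)\delta/20\le\delta$. The transcript is therefore DP, and the algorithm is jointly DP. ∎

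### A.3 Proof of utility for Algorithm 1

**Lemma A.2.** *Let $X$ have $\ell\ge16j$ independent $\mathcal N(0,H)$ columns, where $j<n$. Write $H=H'+H''$, with $H'$ the part on the top $j$ eigenvectors. Let $P$ be a projector whose range contains the top $j$ left singular vectors of $X$. With probability at least $1-2e^{-\ell/32}$,*
$$\|(I-P)H'^{1/2}\|_2^2\le\frac{32\operatorname{tr}H''}\ell+128\|H''\|_2,\qquad\|(I-P)H^{1/2}\|_2^2\le129\Big(1+\frac n\ell\Big)\sigma_{j+1}(H).$$

*Proof.* Write $X=H'^{1/2}G+E$ with $E=H''^{1/2}G$. The first summand has rank at most $j$, so $\|(I-P)X\|_2\le\|E\|_2$. Hence $\|(I-P)H'^{1/2}G\|_2\le2\|E\|_2$.

By (F1), the projection of $G$ onto the top $j$ eigenvectors has least singular value at least $\sqrt\ell/2$. So $\|(I-P)H'^{1/2}\|_2\le4\|E\|_2/\sqrt\ell$, and (F2) gives the first bound. For the second, add $\|H''\|_2$ and use $\operatorname{tr}H''\le n\|H''\|_2$. ∎

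For the round $t$ selected in Step 2, write $\lambda=\lambda_t$, $H=H_t=\Sigma+\lambda I$ and $\mathcal T=\operatorname{tail}_k(\Sigma)$. Since $\Sigma\preceq A^\top A$, we have $\mathcal T\le\mathrm{OPT}$.

**Lemma A.3.** *With probability at least $1-\delta/4$:*

(a) $\operatorname{tr}((I-P)\Sigma)\le321(1+n/\ell)(\mathcal T+k\lambda)$.

(b) *If $\ell\ge400n$, then $\operatorname{tr}((I-P)\Sigma)\le\mathcal T+k\lambda$. In this case, moreover, either $\operatorname{tr}((I-P)\Sigma)\le\mathcal T$ or $\|(I-P)\Sigma(I-P)\|_2\le3\lambda$.*

*Proof.* (a) Apply Lemma A.2 with $j=2k$. We have $\operatorname{tr}((I-P)\Sigma)\le2k\|(I-P)H'^{1/2}\|_2^2+\mathcal T$. Substitute $\operatorname{tr}H''\le\mathcal T+n\lambda$ and $\|H''\|_2\le\mathcal T/k+\lambda$.

(b) By (F1), the sample covariance $\hat H$ of the columns in Step 3 satisfies $\frac23H\preceq\hat H\preceq\frac43H$. Put $\zeta=\frac34\sigma_{4k}(\hat H)-\lambda$. For a unit vector $v$, we then have $v^\top\Sigma v\ge\zeta$ on the range of $P$, and $v^\top\Sigma v\le2\zeta+\lambda$ on its kernel.

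Split $\Sigma=\Sigma'+\Sigma''$ after the top $k$ eigenvectors. Since $\Sigma'$ has rank at most $k$, we get $\operatorname{tr}((I-P)\Sigma')\le k(2\zeta+\lambda)$. The range of $P$ contains a $3k$-dimensional subspace on which $\Sigma'$ vanishes, so $\operatorname{tr}(P\Sigma'')\ge3k\max\{\zeta,0\}$. Therefore
$$\operatorname{tr}((I-P)\Sigma)\le\mathcal T+k\big(\lambda-\max\{\zeta,0\}\big).$$
The two alternatives correspond to $\zeta\ge\lambda$ and $\zeta<\lambda$. ∎

**Lemma A.4.** *Integer vectors of norm at most $U$ that lie within distance $\eta$ of an $r$-dimensional subspace span at most $2r$ dimensions.*

*Proof.* The case $r=0$ holds because $\eta<1$. Otherwise, suppose $2r\le n$ of the vectors are independent, and let them be the rows of $X$. Integrality gives $\det(XX^\top)\ge1$. But $\sigma_1(X)\le\sqrt{2r}\,U$ and $\sigma_{r+1}(X)\le\sqrt{2r}\,\eta$. The product of the singular values is thus at most $(2rU\eta)^r<1$, a contradiction. ∎

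*Proof of Theorem 3.2.* With probability at least $1-\delta$, Lemmas A.1 and A.3 hold, and every Laplace variable has magnitude at most $K_0/2$. We work on this event.

*Rank.* Since $\{i:w_i^{t+1}<1\}\subseteq J_{t,m}$, each count exceeds the previous one by at most one. Hence $|J|\le3K_0+1$, and $|J|\ge K_0$ if AboveThreshold fires. By Lemma A.4, $\operatorname{rank}(B)\le|J|+12k=O(k\sqrt{NL}/\epsilon)$, which is the claimed bound.

*Error.* Let $\Sigma_J=\sum_{i\in J}w_i^ta_ia_i^\top$. Users outside $J$ have weight one, so
$$\|A-B\|_F^2\le\operatorname{tr}((I-P)\Sigma)-\operatorname{tr}((I-P)\Sigma_J).\tag{1}$$
Call $\alpha$ *small* if $\alpha^2\le1284$, and *large* otherwise. For small $\alpha$ we have $\ell\ge400n$. For large $\alpha$ we have $642(1+n/\ell)\le\alpha^2$.

Suppose AboveThreshold fires. By Lemma A.1,
$$5k\le\sum_{i\in J}\tau_i^t\le\operatorname{tr}\big(\Sigma_J(\Sigma_J+\lambda I)^{-1}\big)\le4k+\frac{\operatorname{tail}_{4k}(\Sigma_J)}\lambda.$$
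Consequently
$$k\lambda\le\operatorname{tail}_{4k}(\Sigma_J)\le\min\big\{\operatorname{tr}((I-P)\Sigma_J),\ \mathrm{OPT},\ |J|\,\sigma_{k+1}(A)^2\big\}.\tag{2}$$
For small $\alpha$, (1), (2) and Lemma A.3(b) bound the squared error by $\mathcal T+k\lambda-k\lambda\le\mathrm{OPT}$. For large $\alpha$, Lemma A.3(a) and $k\lambda\le\mathrm{OPT}$ bound it by $\alpha^2\mathrm{OPT}$.

Suppose AboveThreshold does not fire, so that $\lambda\le\eta^2/(2000n)$. If $\|(I-P)\Sigma(I-P)\|_2\le\eta^2$, then everyone keeps her row and $B=A$. Assume otherwise.

- For small $\alpha$, Lemma A.3(b) now bounds the squared error by $\mathcal T$.
- For large $\alpha$, we must have $k\lambda\le\mathrm{OPT}$, since otherwise Lemma A.3(a) would give $\operatorname{tr}((I-P)\Sigma)\le1284n\lambda\le\eta^2$. The bound $\alpha^2\mathrm{OPT}$ follows as before. ∎

### A.4 Proof of Theorem 3.3

Write $\sigma=\sigma_{k+1}(A)$. In this subsection, $\tilde O$ hides $\operatorname{poly}(b,L)$. We may assume the claimed rank bound is below $n$, so that $\alpha^2\ge2$ and $\ell'<n$.

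**Lemma A.5.** *Algorithm 2 is $(\epsilon,\delta)$-jointly DP. With probability at least $1-\delta$, it has $\|A-B\|_2\le\alpha\sigma$ and rank $\tilde O\big(k\alpha^2+kn/(\epsilon\alpha)^2+1/\epsilon\big)$.*

*Proof.* *Privacy.* Given the transcript, a user's status depends only on her own row. Each of the at most $Rp^2$ block updates has sensitivity at most $8\kappa\sqrt\nu$, and each count has sensitivity one. Apply (F5) with $\rho\le33\epsilon^2/(CL)$.

*Rank.* With probability at least $1-\delta/2$, all count noises have magnitude at most $s\sqrt{CL}\le K_1$. Each completed phase then has at most $3K_1$ departures, and any phase with at most $K_1$ departures is completed. Lemma A.4 bounds the rank by $3R(K_1+\ell')$. This gives the claim, since $p=O(L)$ and $4^p=O(pn/k)$.

*Error.* Let $\mathcal E$ be the spectral norm of the matrix of residuals $(I-P)a_i$ of the active users. It never increases from one phase to the next, and its final value bounds $\|A-B\|_2$. Initially $\mathcal E^2\le\Lambda$.

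We show that a phase starting with $\mathcal E^2\le\Lambda$ and $\Lambda\ge\alpha^2\sigma^2$ is completed and preserves $\mathcal E^2\le\Lambda$. This suffices. If $\Lambda$ ever falls below $\alpha^2\sigma^2$, the error bound holds from then on. If it does not, then $\Lambda\le\eta^2$ after $R$ phases, and $B=A$.

Consider such a phase. The matrix $X$ with rows $x_i$ has $\|X\|_2\le1$ and $\sigma_{k+1}(X)\le1/\alpha=\sqrt\nu/2$. A user who leaves in Step 1 therefore has a row of norm at least $\sqrt\nu/2$ in $X_k$. Since $\|X_k\|_F^2\le k$, at most $4k/\nu$ users leave there.

We first analyze Step 3 without clipping. Let $S_t=\sum x_ix_i^\top$, summed over the users active after test $t$. Then
$$0\preceq S_{p-1}\preceq\dots\preceq S_0\preceq I.$$
Define $\Phi_0=I$ and $\Phi_{t+1}=4S_t\Phi_tS_t+I$. The matrices $S_0,\dots,S_{t-1}$ depend only on the randomness of blocks $0,\dots,t-1$. Given that randomness, after $t$ updates every block $j\ge t$ has independent $\mathcal N(0,\Phi_t)$ columns.

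By (F3), with high probability all the values $\|x_i^\top Z^j\|^2$ at that time are within a factor two of $\ell'x_i^\top\Phi_tx_i$. On this event, every user who passes test $t$ has $\|x_i^\top Z^j\|\le2\kappa$. So clipping changes nothing.

The matrix $\Phi_t$ is a sum of at most $p+1$ terms $\Pi\Pi^\top$, where each $\Pi$ is a product of at most $p$ factors $2S_u$. Each factor has norm at most $2$ and $\sigma_{k+1}\le2/\alpha^2\le1$. So $\|\Pi\|_2\le2^p$, and Weyl's inequalities give $\sigma_{kp+1}(\Pi)\le1$. Hence
$$\operatorname{tr}\Phi_t\le(p+1)(kp4^p+n),\qquad\sigma_{kp(p+1)+1}(\Phi_p)\le p+1.\tag{3}$$
A user who leaves at test $t$ has $x_i^\top\Phi_tx_i\ge\kappa^2/(2\ell')$, while $\sum_ix_i^\top\Phi_tx_i\le\operatorname{tr}\Phi_t$. The phase thus has at most $K_1$ departures and is completed.

Let $P'$ project onto the columns of the final $Z^p$, and let $\Pi=2^pS_{p-1}\cdots S_0$. Since $\Pi\Pi^\top\preceq\Phi_p$, Lemma A.2 and (3) give
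$$\|(I-P')\Pi\|_2^2\le258(p+1)n/k\le4^p/16.$$

Let $W$ be the span of the eigenvectors of $S_{p-1}$ with eigenvalue at least $1-\gamma$. For a unit vector $v\in W$ and every $t$,
$$\|(I-S_t)v\|^2\le v^\top(I-S_t)v\le\gamma.$$
Telescoping gives $\|2^{-p}\Pi v-v\|\le p\sqrt\gamma=1/4$, and hence $\|(I-P')v\|\le1/2$.

It follows that any unit vector $w\in\ker P'$ has a component of norm at most $1/2$ in $W$. So $w^\top S_{p-1}w\le1-3\gamma/4$, which preserves $\mathcal E^2\le\Lambda$.

The uses of (F3) and Lemma A.2 fail with total probability $O(mRp^2e^{-\ell'/32})\le\delta/2$. ∎

*Proof of Theorem 3.3.* Consider Algorithm 1 run with approximation parameter $\alpha'\in[1,\sqrt{n/k}]$. Its rank is $\tilde O(k\sqrt n/(\epsilon\alpha'))$. By Lemma A.2,
$$\|A-B\|_2^2\le\|(I-P)\Sigma(I-P)\|_2\le129(1+n/\ell)(\sigma^2+\lambda).$$
If AboveThreshold fires, (2) gives $\lambda\le(3K_0+1)\sigma^2/k$. If it does not, then either $\lambda\le\sigma^2$, or the right side is at most $\eta^2$ and $B=A$. In all cases $\|A-B\|_2^2\le\Psi\alpha'\sqrt n\,\sigma^2/\epsilon$ for some $\Psi=\operatorname{poly}(b,L)$.

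If $\alpha^2\ge\Psi\sqrt n/\epsilon$, use Algorithm 1 with $\alpha'=\min\{\epsilon\alpha^2/(\Psi\sqrt n),\sqrt{n/k}\}$. Otherwise use Algorithm 2, noting that $k\alpha^2\le\Psi^2kn/(\epsilon\alpha)^2$. ∎

### A.5 Proofs of the lower bounds

Split $M=kx$ users into $k$ clusters of size $x\ge100$, with $M\le n/2$. Fix $D>0$, and put $\Gamma=32D$ and $\omega^2=100\Gamma/n$. Draw independent centers $\mu_1,\dots,\mu_k\sim\mathcal N(0,\omega^2I)$. User $i$ in cluster $r$ holds $y_i=\mu_r+g_i$, where the $g_i$ are independent $\mathcal N(0,I)$ vectors.

**Lemma A.6.** *Let an $(\epsilon,\delta)$-jointly DP algorithm, with $\delta\le\epsilon^2/n$, map $(y_i)$ to vectors $(z_i)$. Let $E_r$ be the matrix with rows $z_i-\mu_r$ for $i$ in cluster $r$. Suppose that, with probability at least $1/2$, the $z_i$ span at most $M/100$ dimensions and $\sum_r\|E_r\|_2^2\le MD$. Then*
$$n=O\Big(\sqrt D\,\big(\epsilon x+\sqrt{x\log n}\big)\Big).$$

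*Proof.* **The subspace.** For $S\subseteq[M]$, call $i\in S$ *redundant* if $z_i\in\operatorname{span}\{z_j:j\in S\setminus i\}$. Let $V(S)$ be the span of the redundant vectors. We use three properties.

1. $V(S)$ is increasing in $S$.
2. The non-redundant vectors are linearly independent.
3. For each $i$, the space $V(S)$ is spanned by some of the $z_j$ with $j\ne i$. Indeed, if $i$ is redundant, then so is every index with a nonzero coefficient in an expression for $z_i$.

Independently of everything else, draw $\pi$ uniformly from $[1/2,1]$, and put each user in $S$ independently with probability $\pi$. For an increasing function $f:2^{[M]}\to[0,f_{\max}]$, differentiating the multilinear polynomial $\mathbb E[f(S)\mid\pi]$ gives Russo's formula in the form
$$\sum_i\mathbb E[f(S)-f(S\setminus i)]=2\int_{1/2}^1\pi\,\frac{d}{d\pi}\mathbb E[f(S)\mid\pi]\,d\pi\le2f_{\max}.\tag{4}$$

**The test vector.** For a subspace $V$ and a point $\mu$, let $w$ be the component of $\mu$ orthogonal to $V$. Define
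$$q=\|w\|^2,\qquad\phi=e^{-q/\Gamma},\qquad F(V,\mu)=-\phi w.$$
Then $q\phi\le\Gamma/2$ and $\|F\|^2\le\Gamma$.

Suppose $V'\subseteq V$, and use primes for the quantities of $V'$. Then $w'-w$ is orthogonal to $w$ and has squared norm $q'-q$. Convexity gives $\phi'(q'-q)\le\Gamma(\phi-\phi')$, so
$$\|F(V,\mu)-F(V',\mu)\|^2=(\phi-\phi')^2q+\phi'^2(q'-q)\le2\Gamma(\phi-\phi').\tag{5}$$

Let $q_r$ and $\phi_r$ be the values for $(V(S),\mu_r)$. For $i$ in cluster $r$, put $F_i=F(V(S),\mu_r)$. We bound $\mathcal Z=\sum_i\mathbb E\langle F_i,g_i\rangle$ from both sides.

**Accuracy makes $\mathcal Z$ large.** Condition on the event in the hypothesis, and discard three kinds of clusters.

- Those with fewer than $x/4$ members in $S$. By Hoeffding's inequality, there are at most $0.01k$ in expectation.
- Those with more than $x/8$ non-redundant members. By property 2, there are at most $0.08k$.
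- Those with $\|E_r\|_2^2>4xD$. There are at most $k/4$.

Each remaining cluster has at least $x/8$ redundant members. Their average lies in $V(S)$, within squared distance $8\|E_r\|_2^2/x\le\Gamma$ of $\mu_r$. So $\phi_r\ge1/e$ for these clusters. Removing the conditioning gives $\sum_r\mathbb E\phi_r\ge k/11$.

Now condition on $(y_i)$, on $S$ and on the algorithm's coins. This fixes $V(S)$. The posterior of $\mu_r$ is Gaussian, and the gradient of its log-density is $\sum_{i\in\text{cluster }r}g_i-\mu_r/\omega^2$. Integration by parts gives
$$\sum_{i\in\text{cluster }r}\mathbb E\langle F_i,g_i\rangle=\mathbb E\Big[\phi_r\Big(n-\dim V(S)-\frac{2q_r}\Gamma-\frac{q_r}{\omega^2}\Big)\Big]\ge\frac n2\,\mathbb E\phi_r-1-\frac n{200}.$$
Since $n\ge200$, summing over clusters yields
$$\mathcal Z\ge kn/30.\tag{6}$$

**Privacy makes $\mathcal Z$ small.** Fix $i$ in cluster $r$, and condition on the centers, on $S$ and on the other inputs. By joint DP, the pair $(g_i,z_{-i})$ is $(\epsilon,\delta)$-indistinguishable from a reference pair in which $z_{-i}$ is computed with $y_i$ replaced by $\mu_r$. The two parts of the reference pair are independent.

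Write $F_i=F_i'+\Delta_i$, where $F_i'=F(V(S\setminus i),\mu_r)$ depends only on $z_{-i}$.

*The first part.* Let $X=\langle F_i',g_i\rangle$, and let $\tilde X$ be its reference version. Then $\mathbb E\tilde X=0$ and $\mathbb E|\tilde X|\le\sqrt\Gamma$, and both variables have second moment at most $\Gamma n$. Integrate both tails, using indistinguishability up to level $u$ and Chebyshev's inequality beyond it. With $u=\sqrt{\Gamma n/\delta}$,
$$\mathbb EX\le\tfrac12(e^\epsilon-e^{-\epsilon})\sqrt\Gamma+2\delta u+2\Gamma n/u\le6\epsilon\sqrt\Gamma.\tag{7}$$

*The second part.* Let $d_i=\dim V(S)-\dim V(S\setminus i)$. If $d_i=0$, then $\Delta_i=0$. By property 3, $V(S)$ is obtained by adding $d_i$ of the vectors in $z_{-i}$ to $V(S\setminus i)$. So for each $d\ge1$, the outputs $z_{-i}$ determine a list of at most $M^d$ candidates that contains $\Delta_i$ whenever $d_i=d$.

Let $L'=\ln(2M^2n)$. Call the outcome *bad* if, for some $d$, a candidate $v$ in list $d$ has $\langle v,g_i\rangle>\|v\|\sqrt{2dL'}$. For the reference pair, this has probability at most $\sum_{d\ge1}M^de^{-dL'}\le1/(Mn)$. For the true pair, it therefore has probability at most $3/(Mn)+\delta$. Using $\|\Delta_i\|\le2\sqrt\Gamma$ and Cauchy–Schwarz on the bad event,
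$$\mathbb E\langle\Delta_i,g_i\rangle\le\mathbb E\big[\|\Delta_i\|\sqrt{2d_iL'}\big]+2\sqrt\Gamma\big(\sqrt{3/M}+\epsilon\big).\tag{8}$$

Remove the conditioning. Applying (4) to $\dim V(S)$ gives $\sum_i\mathbb Ed_i\le2M$. Applying (4) to each $\phi_r$, together with (5), gives $\sum_i\mathbb E\|\Delta_i\|^2\le4k\Gamma$. Summing (7) and (8) over $i$ and using Cauchy–Schwarz again,
$$\mathcal Z\le8\epsilon M\sqrt\Gamma+4\sqrt{k\Gamma ML'}+2\sqrt{3\Gamma M}=O\Big(k\sqrt D\,\big(\epsilon x+\sqrt{x\log n}\big)\Big).$$
Comparing with (6) proves the lemma. ∎

*Proof of Theorem 4.1.* Consider a $(K,\alpha)$-approximation. Exactness on rank-$k$ inputs forces $K\ge k$, so we may assume $\alpha\le\sqrt n$. We may also assume $101K\le\min\{m,n/2\}$, since otherwise we are done.

Take $x=\lceil100K/k\rceil$, so that $100K\le M\le101K$. Take $D=36\alpha^2n$ for the Frobenius norm, and $D=36\alpha^2n/x$ for the spectral norm.

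Form $a_i$ by rounding $ny_i$ to integers and truncating to $[-2^b,2^b]$. Let the other $m-M$ rows be zero, and put $z_i=B_i/n$. These operations act row by row, so they preserve joint DP.

Since $b\ge C\log n$, and by (F1), with probability at least $0.9$ no truncation occurs and the matrix with rows $g_i$ has spectral norm at most $2\sqrt n$. Then $A/n$ is the zero-padded matrix of centers, which has rank at most $k$, plus a matrix $\Xi$ with $\|\Xi\|_2\le3\sqrt n$ and $\|\Xi\|_F\le3\sqrt{Mn}$.

When the algorithm succeeds, $B/n$ is within $2\alpha\|\Xi\|$ of the matrix of centers in the relevant norm. So the hypothesis of Lemma A.6 holds with probability at least $0.6$. The lemma gives
$$\sqrt n=O\big(\alpha(\epsilon x+\sqrt{x\log n})\big)\quad\text{(Frobenius)},\qquad\sqrt n=O\big(\alpha(\epsilon\sqrt x+\sqrt{\log n})\big)\quad\text{(spectral)}.$$
Solve for $x$ and use $K\ge kx/101$. ∎

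*Proof of Corollary 4.2.* Increase the rank bound to $K=ck\sqrt n/\epsilon$. Take $x=\lceil100K/k\rceil$, so that $M\le n/2$. Take $D=36n$, so that $\omega$ is an absolute constant.

Let $Q^2=1/(2(\omega^2+1)n)$. Give the algorithm the rows $Qy_i$, padded with zero rows, replacing any row of norm above one by zero. With probability at least $0.9$, no row is replaced and $\sum_i\|g_i\|^2\le4Mn$.

If $\Delta\le Q^2Mn$, then the vectors $z_i=B_i/Q$ satisfy the hypothesis of Lemma A.6. This forces $x=\Omega(\min\{\sqrt n/\epsilon,\ n/\log n\})=\Omega(\sqrt n/\epsilon)$, which is false for small $c$. Hence $\Delta>Q^2Mn=\Omega(k\sqrt n/\epsilon)$. ∎
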